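# A Short Proof of the Imbalance Bound for Adaptive Randomization in Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Li and Hu introduced a biased coin design for subjects who arrive in pairs on a growing network. Their main theorem bounds the fourth moment of its imbalance on an Erdős–Rényi graph. We give a short, self-contained proof of that theorem, with a better constant. The proof follows one quantity, the excess of the squared imbalance over a parabola, and needs no lower bounds on moments of the imbalance. A separate refinement gives the exact limit of the normalized imbalance, also for sparse graphs and Gaussian weights. This answers their question about the dependence on the edge probability.

## 1. Introduction

Sequential experiments often keep treatment groups comparable by favoring the assignment that reduces the current imbalance. The biased coin of [5] does this for group sizes. Covariates are treated in [12, 8], and assignment in pairs is studied in [13]. When outcomes are correlated through a network [3], the neighborhoods of the subjects should be balanced as well.

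A design for this purpose is proposed by Zhou, Li and Hu [15], and a design that also balances observed covariates appears in [14]. The main result of [15], Theorem 2, shows that on an Erdős–Rényi graph the adaptive design has asymptotically smaller imbalance than random assignment. Its proof passes through an upper bound on the first moment, lower bounds on the second and third moments, and a term-by-term expansion of the fourth moment. It also uses a sharp Khinchin-type inequality, proved by induction on the dimension.

The lower bounds are needed there because the design corrects the imbalance at a rate proportional to the imbalance itself. We avoid them by measuring only the excess over the target level. Whenever this excess is positive, the imbalance is large by definition, so the correction is strong enough. Squaring the excess then gives the theorem in one recursion. A polynomial inequality replaces the induction.

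From [15] we keep the one-step expansion of the squared imbalance and the idea of estimating its cross term from below. Both are derived here in full. Negative drift above a threshold is a classical tool [7, 11], and squaring a positive part is familiar from queueing theory [9]. Drift arguments for online vector balancing appear in [1, 2]. The polynomial inequality comes from the fourth moment method of [4]. The closest analogue of our exact limit is in [10], where greedy signing of independent Gaussian matrices is analyzed through a fluid limit. The proof of the main theorem invokes no result from these papers.

Section 2 recalls the design, and Section 3 states the main theorem. Section 4 gives the exact limit, and Section 5 concludes. The proofs are in Section 6. The main theorem needs only Sections 6.1 and 6.2 and Lemma 1.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_n$ for the all-ones vector, and $A^{(n)}$ for the leading $n\times n$ block of a matrix $A$. Also $y_+=\max(y,0)$ and $\operatorname{sgn}(0)=0$. Theorem numbers from [15], and all comparisons with it, refer to the arXiv version of September 2020.

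## 2. Model Assumptions

The network is a symmetric matrix $A$ with $A_{ii}=1$. Subject $i$ receives treatment $T_i\in\{0,1\}$, and the two members of each arriving pair receive opposite treatments. For even $n$, the state and the *imbalance measurement* are
$$
S_n=A^{(n)}(\mathbf 1_n-2T_{1:n}),\qquad I_n=\|S_n\|.
$$
We set $I_0=0$ and, as in [15], $I_{n+1}=I_n$ for even $n$. In the outcome model of [15], the difference of the group means has conditional variance $4\sigma_Z^2I_n^2/n^2+4\sigma_\varepsilon^2/n$. Here $\sigma_Z^2$ and $\sigma_\varepsilon^2$ are the variances of the hidden covariates and of the noise. A good design therefore keeps $I_n$ small.

Fix $b\in[1/2,1]$. For $n=0,2,4,\dots$, the design proceeds as follows.

1. Reveal $A^{(n+2)}$.
2. Compute $I_{n+2}$ for both candidates $(T_{n+1},T_{n+2})=(0,1)$ and $(1,0)$.
3. Using a fresh coin, select the candidate with the smaller value with probability $b$, and the other one otherwise. Break ties fairly.

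The first pair always produces a tie. The choice $b=1/2$ is the *random design*, and $b>1/2$ gives the *adaptive design*.

## 3. Theoretical Properties of the Adaptive Design

In the Erdős–Rényi model, the entries $A_{ij}$ with $i<j$ are independent Bernoulli$(p)$ variables. Throughout, we write
$$
q=p(1-p)\le\tfrac14,\qquad \beta=2b-1\in[0,1].
$$
The benchmark is the following result [15, Theorem 1], which we recover along the way.

**Theorem 1.** *In the Erdős–Rényi model with fixed $p\in(0,1)$, the random design satisfies $\mathbb E[I_n^2]/n^2\to q$.*

The main theorem is the second inequality below [15, Theorem 2]. We prove it in the stronger form (3.1).

**Theorem 2.** *In the Erdős–Rényi model with fixed $p\in(0,1)$ and $b\in(1/2,1]$, the adaptive design satisfies*
$$
\limsup_{n\to\infty}\frac{\mathbb E[I_n^4]}{n^4}\le q^2-\frac12\beta q^{5/2}. \tag{3.1}
$$
*In particular,*
$$
\limsup_{n\to\infty}\frac{\mathbb E[I_n^4]}{n^4}\le p^2(1-p)^2-\frac18(2b-1)\bigl(2-\sqrt2(2b-1)\bigr)^{3/2}p^{5/2}(1-p)^{5/2}. \tag{3.2}
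$$

**Remark 1.** For small $p$, the gain in either bound is of order $p^{5/2}$, which is negligible compared with the leading term $p^2$. Sections 4 and 6 of [15] ask whether the gain is in fact of order $p^2$, and whether it persists when $p\to0$. The next section answers both questions.

## 4. Discussion on the Sparse and Gaussian Cases

In the Gaussian model of [15], the entries above the diagonal are independent $\mathcal N(0,\sigma^2)$ variables. For this model we put $q=\sigma^2$. In both models, $q$ may now depend on the final sample size. Let $\gamma$ be the positive root of
$$
\gamma^2+\frac{\beta\gamma}{\sqrt\pi}=1,\qquad\text{that is,}\qquad \gamma=\sqrt{1+\frac{\beta^2}{4\pi}}-\frac{\beta}{2\sqrt\pi}. \tag{4.1}
$$

**Theorem 3.** *In either model, suppose that $q=O(1)$ and $nq\to\infty$. Then*
$$
\mathbb E\Bigl[\Bigl(\frac{I_n^2}{qn^2}-\gamma^2\Bigr)^2\Bigr]=O\bigl((nq)^{-1/2}\bigr),
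\qquad\text{and hence}\qquad
\frac{\mathbb E[I_n^4]}{q^2n^4}\to\gamma^4 .
$$

Since $3/4<\gamma\le1$, we have $\gamma^4\le\gamma^2=1-\beta\gamma/\sqrt\pi\le1-2\beta/5$. The gain in (3.1) can therefore be replaced by $\frac25\beta q^2$. The limiting relative gain does not depend on the density.

**Remark 2.** For $p=0.2$, the limit of $2I_n/n$ is $0.8$ when $b=1/2$ and about $0.622$ when $b=0.95$. The simulations in [15, Section 5.1] report approximately $0.8$ and $0.6$.

**Remark 3.** For the Gaussian model, [15, Theorem 3] states the upper bound $1-\frac14\beta\sqrt{2/\pi}\,(4-\beta\sqrt{2/\pi})^{3/2}$ for the normalized fourth moment. At $b=1$ this is about $-0.14$, so the constant cannot be correct as printed. Theorem 3 gives the exact value $\gamma^4$, which is about $0.33$ at $b=1$.

## 5. Conclusion

The imbalance bound of [15] follows from one drift estimate, used only when the imbalance is above its target. With a normal approximation for the drift, the same argument works on both sides of the target and identifies the limit. We have not determined the limit for graphs of bounded average degree, where this approximation is no longer accurate.

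## 6. Appendix: Proofs

### 6.1. Proof of Theorem 1

We compute one step of the design for general $b$. Fix an even $n$ and let $x=\mathbf 1_n-2T_{1:n}$. The next pair is described by
$$
a=(A_{i,n+1})_{i\le n},\qquad a'=(A_{i,n+2})_{i\le n},\qquad d=1-A_{n+1,n+2},\qquad \xi=1-2T_{n+1}.
$$
Put $Y=a-a'$, $U=x^\top a$, $U'=x^\top a'$ and $v=S_n+dx$. The new sign vector is $(x,\xi,-\xi)$, so
$$
S_{n+2}=(S_n+\xi Y,\ U+\xi d,\ U'-\xi d). \tag{6.1}
$$
Since $U-U'=x^\top Y$, it follows that
$$
\Delta_n:=I_{n+2}^2-I_n^2=\|Y\|^2+U^2+U'^2+2d^2+2\xi\,v^\top Y. \tag{6.2}
$$
Only the last term depends on $\xi$. Thus, given $A^{(n+2)}$ and $x$, the sign $\xi$ has mean $-\beta\operatorname{sgn}(v^\top Y)$.

Let $\mathbb E_n$ denote expectation given $A^{(n)}$, $x$ and $d$. This conditioning fixes $v$, while the entries of $a$ and $a'$ remain independent Bernoulli$(p)$ variables. The $Y_i$ are therefore independent, equal to each of $\pm1$ with probability $q$, and zero otherwise. Because $\sum_i x_i=0$, we have $U=\sum_i x_i(a_i-p)$, so $\mathbb E_n[U^2]=qn$. The same holds for $U'$. Hence
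$$
\mathbb E_n[\Delta_n]=4qn+2d^2-2\beta\,\mathbb E_n|v^\top Y|. \tag{6.3}
$$
Dropping the last term, taking expectations and summing gives
$$
\mathbb E[I_n^2]\le qn(n-2)+(1-p)n. \tag{6.4}
$$
Equality holds when $\beta=0$, which proves Theorem 1. $\square$

### 6.2. Proof of Theorem 2

It suffices to consider even $n\ge 2$.

**1. Size and drift of one step.** We have $\|Y\|^2\le n$ and $\mathbb E_n[(v^\top Y)^2]=2q\|v\|^2\le I_n^2+n$. Under $\mathbb E_n$, each of $U$ and $U'$ is a sum of $n$ independent centered terms bounded by $1$, so its fourth moment is at most $3n^2$. By (6.2) and (6.4),
$$
\mathbb E[\Delta_n^2]=O(n^2). \tag{6.5}
$$
Lemma 1 gives $2\,\mathbb E_n|v^\top Y|\ge3q\|v\|\ge3q(I_n-\sqrt n)$. By (6.3),
$$
\mathbb E_n[\Delta_n]\le4qn-3\beta qI_n+2+\sqrt n. \tag{6.6}
$$

**2. The excess over a parabola.** Define $c>0$ by $c^2=q-\frac12\beta q^{3/2}$. Then $c^2\ge3q/4$, so $3c\ge2\sqrt q$ and
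$$
4q-3\beta qc\le4q-2\beta q^{3/2}=4c^2.
$$
Let
$$
G_n=(I_n^2-c^2n^2)_+,\qquad h_n=\Delta_n-4c^2(n+1),
$$
so that $h_n$ is the increment of $I_n^2-c^2n^2$. On the event $G_n>0$ we have $I_n>cn$, and (6.6) gives $\mathbb E_n[h_n]\le2+\sqrt n$.

For all real $y$ and $h$ we have $(y+h)_+\le|y_++h|$. Thus $G_{n+2}^2\le(G_n+h_n)^2$, and
$$
\mathbb E[G_{n+2}^2]-\mathbb E[G_n^2]\le2(2+\sqrt n)\,\mathbb E[G_n]+\mathbb E[h_n^2]=O(n^{5/2}),
$$
where the last step uses $G_n\le I_n^2$, (6.4) and (6.5). Summing yields $\mathbb E[G_n^2]=O(n^{7/2})=o(n^4)$. Since $I_n^2\le c^2n^2+G_n$, the triangle inequality in $L^2$ gives
$$
\limsup_{n\to\infty}\frac{\mathbb E[I_n^4]}{n^4}\le c^4\le qc^2=q^2-\frac12\beta q^{5/2}.
$$
This is (3.1). It implies (3.2) because $\frac18(2-\sqrt2\beta)^{3/2}\le\frac18\,2^{3/2}<\frac12$. $\square$

### 6.3. Proof of Theorem 3

Write $N$ for the final sample size, which we may take to be even, and put $L=Nq$. We may assume $L\ge1$. Below, $n$ is even and steps run from $n=0$ to $n=N-2$. The letter $C$ denotes constants that depend only on an upper bound for $q$.

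Equations (6.1)–(6.3) hold in the Gaussian model too, by the same computation. In both models $\mathbb E[d^4]\le C$, so (6.3) gives $\mathbb E[I_n^2]\le CNL$. Consequently $\mathbb E[(v^\top Y)^2]=2q\,\mathbb E\|v\|^2\le CL^2$. The centered entries of $a$ and $a'$ have variance $q$ and fourth moment at most $Cq$. Therefore $\|Y\|$, $U$ and $U'$ have fourth moments at most $CL^2$, and
$$
\mathbb E[\Delta_n^2]\le CL^2. \tag{6.7}
$$
We claim that
$$
e_n:=\mathbb E_n|v^\top Y|-2\sqrt{q/\pi}\,\|v\|\qquad\text{satisfies}\qquad \mathbb E[e_n^2]\le CL^{3/2}. \tag{6.8}
$$
In the Gaussian model, $v^\top Y$ is conditionally $\mathcal N(0,2q\|v\|^2)$, so $e_n=0$. Steps 1 and 2 prove (6.8) for the Erdős–Rényi model.

**1. Moments of a single coordinate.** Let $s$ be the $i$-th coordinate of $S_n$, and let $R=\sum_{j\ne i}v_jY_j$. Then
$$
\mathbb E_n[\xi Y_i]=-\beta q\,\mathbb E_n\bigl[\operatorname{sgn}(R+v_i)-\operatorname{sgn}(R-v_i)\bigr].
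$$
This is nonpositive if $v_i\ge0$ and nonnegative if $v_i\le0$. Since $s$ is an integer and $|v_i-s|\le1$, we get $s\,\mathbb E_n[\xi Y_i]\le0$. Using also $(\xi Y_i)^3=\xi Y_i$, we obtain
$$
\mathbb E_n[(s+\xi Y_i)^2]\le s^2+2q,\qquad
\mathbb E_n[(s+\xi Y_i)^4]\le s^4+12qs^2+2q.
$$
By (6.1), each coordinate starts as $U+\xi d$ or $U'-\xi d$, with second moment at most $CL$ and fourth moment at most $CL^2$. It is then updated at most $N/2$ times. The first recursion gives $\mathbb E[s^2]\le CL$ throughout, and the second then gives $\mathbb E[s^4]\le CL^2$. Hence
$$
\mathbb E\Bigl[\sum_i v_i^4\Bigr]\le CNL^2. \tag{6.9}
$$

**2. Normal approximation.** If $v=0$, then $e_n=0$. Otherwise, apply Lemma 2 conditionally to the variables $v_iY_i$ with $v_i\ne0$. Together with the Cauchy–Schwarz inequality, this gives
$$
|e_n|\le\frac{\sum_i|v_i|^3}{\|v\|^2}\le\frac{(\sum_i v_i^4)^{1/2}}{\|v\|}.
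$$
Both terms in the definition of $e_n$ lie in $[0,\sqrt{2q}\,\|v\|]$, so also $|e_n|\le\sqrt{2q}\,\|v\|$. Multiplying the two bounds gives $e_n^2\le(2q\sum_i v_i^4)^{1/2}$. Now (6.8) follows from (6.9) and Jensen's inequality.

**3. The two-sided estimate.** Let $H_n=I_n^2-\gamma^2qn^2$. By (6.3) and (4.1),
$$
\mathbb E_n[H_{n+2}-H_n]=-4\beta\sqrt{q/\pi}\,\bigl(I_n-\gamma n\sqrt q\bigr)+r_n,
$$
where
$$
r_n=2d^2-4\gamma^2q-2\beta e_n-4\beta\sqrt{q/\pi}\,(\|v\|-I_n).
$$
Since $\bigl|\|v\|-I_n\bigr|\le|d|\sqrt n$, estimate (6.8) gives $\mathbb E[r_n^2]\le CL^{3/2}$. Moreover, $H_n$ and $I_n-\gamma n\sqrt q$ have the same sign. Expanding the square and using (6.7), we find
$$
\mathbb E[H_{n+2}^2]-\mathbb E[H_n^2]\le2\,\mathbb E[H_nr_n]+CL^2.
$$
Let $M^2$ be the maximum of $\mathbb E[H_n^2]$ over even $n\le N$. Summing from $H_0=0$ and applying the Cauchy–Schwarz inequality gives $M^2\le CNL^{3/4}M+CNL^2$. Since $1\le L\le CN$, it follows that $M^2\le CN^2L^{3/2}$. Dividing by $q^2N^4=N^2L^2$ proves the theorem. $\square$

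### 6.4. Auxiliary Lemmas

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent, equal to each of $\pm1$ with probability $q\le1/4$, and zero otherwise. Then $2\,\mathbb E|v^\top Y|\ge3q\|v\|$ for every $v\in\mathbb R^n$.*

*Proof.* By scaling, take $\|v\|=1$, and put $W=v^\top Y$. Then $\mathbb E[W^2]=2q$ and, since $12q^2\le3q$,
$$
\mathbb E[W^4]=2q\sum_i v_i^4+12q^2\sum_{i\ne j}v_i^2v_j^2\le3q.
$$
For $t\ge0$ we have $2t-3t^2+t^4=t(t-1)^2(t+2)\ge0$. Taking $t=|W|$ gives $2\,\mathbb E|W|\ge6q-3q=3q$. $\square$

The last lemma is the mean central limit theorem of [6]. It is used only for Theorem 3.

**Lemma 2.** *Let $X_1,\dots,X_k$ be independent centered variables with positive variances and finite third absolute moments. Put $\tau^2=\sum_i\mathbb E[X_i^2]$. Let $F$ be the distribution function of $\tau^{-1}\sum_iX_i$, and let $\Phi$ be the standard normal distribution function. Then $\int_{\mathbb R}|F-\Phi|\le\tau^{-3}\sum_i\mathbb E|X_i|^3$. In particular, since the absolute value is 1-Lipschitz,*
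$$
\Bigl|\,\mathbb E\Bigl|\sum_iX_i\Bigr|-\tau\sqrt{2/\pi}\,\Bigr|\le\tau^{-2}\sum_i\mathbb E|X_i|^3 .
$$
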